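# ON THE NUMBER OF INNER ITERATIONS NEEDED TO FOLLOW A CONCEPTUAL GRADIENT PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the worst-case number of evaluations needed to compute, to $2^t$ bits, the $N$-th iterate of a gradient projection algorithm with a small fixed step and exact Newton restoration. For smooth problems satisfying a uniform Mangasarian–Fromovitz condition, and for $t$ above a constant, this number is $(2^N-1)(t+O(1))$. For fixed $t$, it is asymptotic to $N\log_2N$ when there are no inequality constraints, and to $N^2/2$ when the restoration step is regularized.

## 1. Introduction

Gradient projection and gradient restoration methods [11], [13], [19] return to the feasible set after each step by means of an infinite inner iteration. Mukai and Polak [14] showed how to truncate this iteration so that the accumulation points of bounded sequences remain Kuhn–Tucker points. Their restoration is Newton's method for equations and inequalities [16], [17], which converges quadratically. One may therefore hope for a stronger theorem, stating that a few inner iterations reproduce the iterates of the conceptual algorithm themselves.

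The known results encourage this hope. For equations of full rank, the Newton limit depends smoothly on the starting point [1], [21], as do the limits of related iterations [4]. Under strong regularity, Newton sequences for generalized equations have Lipschitz dependence on their data [6]. Without such hypotheses, the solution of a single quadratic program may be only Hölder continuous in its data [5], [12], [18]; this classical effect is the building block of two of our examples. Complexity results concern either one root-finding problem [2] or the search for an arbitrary approximate Kuhn–Tucker point [3], [8], [10]. We know of no earlier sharp bound on the cost of following a doubly infinite algorithm.

In this paper we show that the hope is justified for equality constraints and fails exponentially for inequalities. We assume Lipschitz derivatives, a uniform Mangasarian–Fromovitz condition, a small fixed step and $t\ge t_0$. The worst-case number of evaluations needed to find the $N$-th conceptual iterate to within $2^{-2^t}$ is then as follows.

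| Constraints | Restoration | Evaluations |
|---|---|---|
| equalities only | Newton | $N\,[\log_2(2^t+N)+O(\log\log 4N)]$ |
| equalities and inequalities | regularized | $N^2/2+N\,[t+O(\log 2N)]$ |
| equalities and inequalities | Newton, as in [14] | $(2^N-1)\,[t+O(1)]$ |

Explicit truncation rules attain these bounds (Section 2). The lower bounds hold for all deterministic methods, and within a factor of 3 for randomized ones (Sections 3 and 4). The exponential bound is realized, for all $N$ and all large $t$, by a single $C^\infty$ problem in which two strongly convex inequalities describe the unit disk. On that problem it also holds for truncation rules that know the data in advance. If $t\ge2\log_2N+O(1)$, exponential growth persists with a linear cost.

## 2. Basic Model and Truncation Rules

Consider the problem

$$\min\{f(x)\mid g(x)=0,\ h(x)\le0\},\qquad x\in\mathbb R^n. \tag{2.1}$$

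Let $F=(g,h)$ and let $J$ be its Jacobian. Let $Q=\{(a,b)\mid a=0,\ b\le0\}$, with polar cone $Q^\circ=\{(a,b)\mid b\ge0\}$. We write $(a,b)^+=(a,\max\{b,0\})$, $F^-=F-F^+$ and $p(x)=\|F(x)^+\|$. Norms are Euclidean, superscripts on $x$ denote coordinates, and logarithms are to base 2. We put

$$\varepsilon(t)=2^{-2^t},\qquad\text{so that }\ \varepsilon(t+1)=\varepsilon(t)^2 .$$

Fix $L\ge5$ and a step size $\lambda\in(0,1/(4L^3)]$. The constants $C,c,t_0,q_0$ depend only on $L$ and $\lambda$, and $C,c$ may change from line to line.

**Assumption 1**

(i) $\nabla f$ and $J$ are $L$-Lipschitz on $\mathbb R^n$.

(ii) If $p(x)\le1/L$, then $\|\nabla f(x)\|\le L$, $\|J(x)\|\le L$, and

$$\|\mu\|\le L\big(\|J(x)^T\mu\|+|\langle\mu,F^-(x)\rangle|\big)\qquad\forall\mu\in Q^\circ. \tag{2.2}$$

¤

Inequality (2.2) is a uniform Mangasarian–Fromovitz condition. On compact sets it follows, for some $L$, from the LI condition of [14]. That condition is imposed there on all of $\mathbb R^n$, whereas we impose (2.2) only near the feasible set.

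As in [14], the direction and the Newton restoration step are

$$d(x)=\arg\min\{\|\nabla f(x)+d\|^2\mid F^-(x)+J(x)d\in Q\}, \tag{2.3}$$

$$v(x)=\arg\min\{\|v\|^2\mid F(x)+J(x)v\in Q\}. \tag{2.4}$$

We shall also consider replacing (2.4) by the regularized step

$$v(x)=\arg\min\{\|v\|^2+\|(F(x)+J(x)v)^+\|^2/p(x)\}, \tag{2.5}$$

with $v(x)=0$ if $p(x)=0$. Regularization by the residual is taken from the Levenberg–Marquardt and stabilized SQP methods [7], [20].

For either step, let $a(x)=x+v(x)$, let $r(k,\cdot)$ be the $k$-th iterate of $a$, and let $r(\infty,\cdot)$ be the limit. Put $T(x)=x+\lambda d(x)$, $\rho=1/(12L^3)$ and $P=\{x\mid p(x)\le\rho\}$. Finally, let $[\![x]\!]=\min\{1,\|x\|\}$. The next two propositions are proved in the Appendix.

**Proposition 1:** For $x\in P$, both steps are well defined, $\|v(x)\|\le2Lp(x)$, and $p(a(x))\le p(x)^2/(2\rho)\le p(x)/2$. Moreover,

$$\|r(k',x)-r(k,x)\|\le\varepsilon(k)\qquad(k\le k'\le\infty),$$

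$$p(T(x))\le p(x)+L\lambda^2\|d(x)\|^2/2\le p(x)+\rho/2 .$$

¤

**Proposition 2:** Let $x,x'\in P$ and $\delta=[\![x-x']\!]$.

(a) Both $[\![a(x)-a(x')]\!]$ and $[\![T(x)-T(x')]\!]$ are at most $C\sqrt\delta$.

(b) If (2.5) is used, or if there are no inequalities, then $[\![a(x)-a(x')]\!]\le(1+C\max\{p(x),p(x')\})\delta$.

(c) If there are no inequalities, then $[\![T(x)-T(x')]\!]\le C\delta$. ¤

**Algorithm Model**

*Data:* A feasible $z_0$, and $k_1,\dots,k_N\in\{0,1,\dots,\infty\}$.

*Step 0:* Set $i=1$.

*Step 1:* Set $z_i=r(k_i,T(z_{i-1}))$.

*Step 2:* Stop if $i=N$. Otherwise increase $i$ by one and return to Step 1. ¤

We call the resulting sequence a *run* if all the points $T(z_{i-1})$ lie in $P$. By Proposition 1, this is automatic when every $k_i\ge1$. The *exact run* $\{z_i^*\}$ has every $k_i=\infty$.

Along the exact run, with $d=d(z^*_{i-1})$, we have $\langle\nabla f,d\rangle\le-\|d\|^2$. Proposition 1 gives $f(z_i^*)-f(z_{i-1}^*)\le\lambda\langle\nabla f,d\rangle+C\lambda^2\|d\|^2$, and each inner step multiplies $p$ by at most $C\lambda^2$; here $C$ depends on $L$ alone. For small $\lambda$, both line searches of [14] therefore accept their first trial. The exact run with (2.4) is then the gradient projection algorithm of [14] with initial step $\lambda$ and zero tolerance.

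**Theorem 1:** Let Assumption 1 hold and let $t\ge t_0$ be an integer. Then $\|z_N-z_N^*\|\le\varepsilon(t)$ in each of the following cases.

(i) There are no inequalities, and $k_i=\lceil\log(2^t+CN)\rceil$.

(ii) Both runs use (2.5), and $k_i=t+1+N-i$.

(iii) Both runs use (2.4), and $k_i=2^{N-i}(t+3)-2$.

*Proof:* Let $\delta_i=[\![z_i-z_i^*]\!]$. In cases (i) and (ii), $p$ is at least halved by each inner step, so the factors in Proposition 2(b) have a bounded product.

In case (i) this gives $\delta_i\le C\delta_{i-1}+\varepsilon(k_i)$, so $\delta_N\le(C+1)^N\varepsilon(k_1)$, which suffices.

In case (ii) it gives $\delta_i\le C\sqrt{\delta_{i-1}}+\varepsilon(k_i)$. By induction $\delta_i\le4C^2\varepsilon(k_i)$, and $4C^2\varepsilon(t+1)\le\varepsilon(t)$.

In case (iii), $k_i+1$ applications of Proposition 2(a) give

$$\delta_i\le C^2\delta_{i-1}^{\,2^{-k_i-1}}+\varepsilon(k_i).$$

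Since $k_{i-1}-1=2k_i+1$, the bound $\delta_{i-1}\le\varepsilon(k_{i-1}-1)$ implies $\delta_i\le(C^2+1)\varepsilon(k_i)\le\varepsilon(k_i-1)$. It remains to note that $\delta_0=0$ and $k_N-1=t$. ¤

To decide whether anything better is possible, we allow procedures that need not resemble the Algorithm Model.

**Definition 1:** A *method* is given $N$, $t$ and a feasible $z_0$. It chooses points adaptively, and an *evaluation* returns $f,\nabla f,F,J$ at the chosen point. The method is *correct* on a class of problems if its output is always within $\varepsilon(t)$ of $z_N^*$. ¤

The following principle is the usual indistinguishability argument [15]. It remains valid if an evaluation returns the entire germs of $f$ and $F$.

**Proposition 3:** Fix a problem in the class, a feasible $z_0$, and $m$ disjoint closed sets not containing $z_0$. Suppose that for each set there is a problem in the class which agrees with the given one outside that set, and whose $z_N^*$ differs from the given one by more than $2\varepsilon(t)$. Then a correct deterministic method makes at least $m$ evaluations on the given problem. A randomized method that succeeds with probability at least $2/3$ on each problem makes at least $m/3$ on average.

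*Proof:* A method that makes no evaluation in one of the sets returns the same output for the two corresponding problems, and so fails on one of them. In the randomized case this event has probability at most $2/3$. Summing over the sets gives both statements. ¤

## 3. A Problem on the Unit Disk

In this section we use the Newton step (2.4). Let $(R,\varphi)$ be polar coordinates in the plane, with unit vectors $e_R,e_\varphi$. We call $u=R-1$ the *height*, and put $H=(R^2-1)/2$ and $\tau=H/R$. For $1\le R\le2$,

$$u/2\le\tau\le u,\qquad u^2/4\le u-\tau\le u^2/2 . \tag{3.1}$$

The constraints are

$$h_1=H\le0,\qquad h_2=H\exp(w)\le0, \tag{3.2}$$

where $w\in C^\infty$ is supported in $\{1/2\le R\le3\}$. The feasible set is the unit disk for every $w$. We consider two costs, each with a range of *admissible* angles:

(A) $f=x^1-R^2$, with $0<\varphi<\pi$;

(B) $f=x^1$, with $\pi/2<\varphi<\pi$.

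For $R\ge1$ and admissible $\varphi$, the vector $-\nabla f$ has a positive radial component, and its angular component is $\sin\varphi$.

When $w=0$, the bracket in (2.2) is at least $\|\mu\|/2$ for $R\ge1/2$ and at least $3\|\mu\|/8$ for $R\le1/2$. The other bounds of Assumption 1 also hold with room to spare. We call $w$ *small* if its $C^2$ norm is below a threshold ensuring Assumption 1 together with

$$\nabla^2h_2\succeq I/2,\qquad\exp(w)\le4/3,\qquad|w_R|,\,|w_\varphi|\le1/8,$$

where subscripts on $w$ denote partial derivatives. The LI condition of [14] then holds everywhere except at the center of the disk.

**Proposition 4:** Let $w$ be small, let $x\in P$ have $R\ge1$, and put $\alpha=-w_R$, $\beta=-w_\varphi/R$.

(a) If $\alpha\le0$, then $v(x)=-\tau e_R$.

(b) If $\beta=\tau\alpha/\zeta$ for a real $\zeta$ with $0<\zeta^2\le\tau^3\alpha$, then $v(x)=-\tau e_R+\zeta e_\varphi$.

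(c) If $\alpha>0$, then $\|v(x)+\tau e_R\|^2\le6\tau^3\alpha$.

(d) The height of $a(x)$ is at least $u^2/32$.

(e) Let $\varphi$ be admissible and put $G(\varphi)=\varphi+\arctan(\lambda\sin\varphi)$. Then $T(x)$ has height at least $\|T(x)-x\|^2/8$, and its angle lies between $\varphi$ and $G(\varphi)-\lambda u\sin\varphi/6$. If $u=0$, then $d(x)=\sin\varphi\,e_\varphi$.

*Proof:* The gradient of $h_2$ is a positive multiple of $(1-\tau\alpha)e_R-\tau\beta e_\varphi$. The constraints in (2.4) read

$$\tau+v_R\le0,\qquad\tau+(1-\tau\alpha)v_R-\tau\beta v_\varphi\le0 .$$

In case (a), the shortest solution of the first satisfies the second. In case (b), both are active at the stated vector. The Kuhn–Tucker conditions hold there with multipliers $\mu_2=\zeta^2/(\tau^2\alpha)\in(0,\tau]$ and $\mu_1=\tau-\mu_2(1-\tau\alpha)\ge0$.

In case (c), the vector $-\tau e_R/(1-\tau\alpha)$ is feasible. Since $v_R\le-\tau$,

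$$\|v+\tau e_R\|^2\le\|v\|^2-\tau^2\le\tau^2\big((1-\tau\alpha)^{-2}-1\big)\le6\tau^3\alpha .$$

Next, suppose that the linearization at $x$ of some $h_l$ is nonnegative at a point $x'$ with $\|x'\|\le2$. Strong convexity gives $h_l(x')\ge\|x'-x\|^2/4$. Since $h_l\le2u$ for $1\le R\le2$, the height of $x'$ is at least $\|x'-x\|^2/8$. This proves (d), because some constraint in (2.4) is active and $\|v\|\ge u/2$.

For (e), let $\vartheta$ be the positive part of the signed angle from $e_R$ to $\nabla h_2$. Then $\vartheta\le\tau|\beta|/(1-\tau\alpha)\le u/2$. Projecting $-\nabla f$ onto the planar cone in (2.3) gives

$$d=\|d\|(\cos\vartheta\,e_\varphi-\sin\vartheta\,e_R),\qquad\|d\|\le\sin\varphi,$$

with equality if $\vartheta=0$. Thus $d$ is orthogonal to one of the two constraint gradients, and the height bound follows as above. The tangent of the increase in angle lies between $0$ and $\lambda\sin\varphi/(1+u/2)\le\lambda(1-u/3)\sin\varphi$. The derivative of $\arctan$ is at least $1/2$ on $[0,1]$, which gives the angle bound. ¤

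We now construct $w$. The exact run will be slightly ahead of a sequence of reference rays, and part (b) will replace its lead by roughly the square root at each Newton step. A run that stops a restoration early will fall behind the next ray, by part (e). We shall arrange that part (a) applies everywhere behind the rays, so that such a run can never catch up.

**The stages.** The map $G$ is an increasing diffeomorphism of $[0,\pi]$, and both $G'$ and $\sin G(\varphi)/\sin\varphi$ lie in $[1/2,2]$. For integers $q\ge q_0$ and $0\le M\le2^q$, choose disjoint open intervals $I^{q,M}\subset(\pi/2,G(\pi/2))$ of length $\lambda2^{-q-M-2}$.

A *stage* is a triple $(q,M,j)$ with $j\ge0$; we display only the index $j$. Let $I_j$ and $\varphi_j$ be the images of $I^{q,M}$ and its midpoint under $G^{M-j}$. The intervals of all the stages are pairwise disjoint and avoid $\pi/2$. We have $G(\varphi_{j+1})=\varphi_j$, and $\sin\varphi\ge2^{-M-j-1}$ on $I_j$. Define

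$$b=\lceil\log(2M+16+2\log(1/\lambda))\rceil,\qquad K_j=2^jq+2,$$

$$s_j=\varepsilon(b+j+K_j),\qquad D_j=s_j^{32},\qquad\sigma_j=2^{-2^b-q-j}.$$

Then

$$\varepsilon(b+j)\le\lambda^22^{-2M-2j-16},\qquad[\varphi_j-2\sigma_j,\varphi_j+2\sigma_j]\subset I_j,\qquad s_j\le\sigma_j^{\,q+j}. \tag{3.3}$$

The first relation follows from $2^{b+j}\ge2^b+2j$. The second holds because $\varphi_j$ is at least $\lambda2^{-2M-q-j-3}$ from the ends of $I_j$. The third follows from $2^{m+2}\ge m(m+1)$ with $m=q+j$.

Let $\hat z_j$ be the point of the unit circle with angle $\varphi_j+D_j$.

**The inner iterates of one stage.** Fix a stage. Write $K,s,\sigma$ for $K_j,s_j,\sigma_j$, and put $\theta=s^{16}$, $\gamma=s^{12}$ and $y=\varphi-\varphi_j$. Since $K_{j+1}=2K-2$, we have $D_{j+1}=\theta^{2^K}$.

Let $x_0=\hat z_{j+1}+\lambda\sin\varphi\,e_\varphi$, with the last term evaluated at $\hat z_{j+1}$. Its angle is $\varphi_j+\delta_0$, where $D_{j+1}/2\le\delta_0\le2D_{j+1}$. Its height $u_0$ lies between $\lambda^2\sin^2\varphi/3\ge4\varepsilon(b+j)$ and $1/2$. Put $\delta_k=\theta^{1+2^{K-k}}$ for $1\le k\le K$. Then

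$$2\delta_k\le\delta_{k+1},\qquad\delta_{k+1}^2\le\theta\delta_k\quad(0\le k<K),\qquad\delta_K=D_j . \tag{3.4}$$

Define points $x_k$, with radius $R_k$ and angle $\varphi_j+\delta_k$, by

$$x_{k+1}=x_k-\tau_ke_R+\zeta_ke_\varphi,\qquad\zeta_k=(R_k-\tau_k)\tan(\delta_{k+1}-\delta_k).$$

By (3.1), $u_k^2/4\le u_{k+1}\le u_k^2/2+2D_j^2$. Hence, by induction,

$$u_k\ge4\varepsilon(b+j+k)\ge4s\quad(k\le K),\qquad u_{k+1}\le u_k/2\quad(k<K). \tag{3.5}$$

For $k<K$ put $\alpha_k=\gamma\delta_k$ and $\beta_k=\tau_k\alpha_k/\zeta_k$. Since $\delta_k\le\zeta_k\le4\delta_{k+1}$ and $\tau_k\ge s$,

$$0<R_k\beta_k\le\gamma,\qquad\zeta_k^2\le16\theta\delta_k\le s^3\alpha_k\le\tau_k^3\alpha_k . \tag{3.6}$$

**The function $w$.** Let $\ell_0,\dots,\ell_{K-1}$ be the Lagrange polynomials for the nodes $R_0,\dots,R_{K-1}$, and let $\Pi(R)=\prod_{k<K}(R-R_k)$. With $A_k=-R_k\beta_k$, define

$$A(R)=\sum_{k<K}\big[A_k-(\gamma+2A_k\ell_k'(R_k))(R-R_k)\big]\ell_k(R)^2,$$

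$$W(R)=\int_1^R\Big(\frac{(A'+\gamma)^2}{4\gamma}+\gamma\Pi^2\Big).$$

Thus $A(R_k)=A_k$, $A'(R_k)=-\gamma$ and $W'(R_k)=0$.

Fix $C^\infty$ functions $\chi,\psi$ with values in $[0,1]$. Let $\chi$ equal 1 on $[-1/2,1/2]$ and vanish outside $(-1,1)$. Let $\psi$ equal 1 on $[3/4,2]$ and vanish outside $(1/2,3)$. We define $w$ as the sum, over all stages, of the terms

$$\psi(R)\,\chi(y/\sigma)\,\big(yA(R)+W(R)\big). \tag{3.7}$$

**Proposition 5:** The function $w$ is $C^\infty$, and it is small if $q_0$ is large. For $1\le R\le2$ and $\varphi\in I_j$ the following hold.

(a) $|w_R|\le2s^3$.

(b) $w_R\ge0$ if $y\le0$, and also if $y=D_j$ and $R\le R_K$.

(c) At $x_k$, for $k<K$, we have $-w_R=\alpha_k$ and $-w_\varphi/R=\beta_k$.

*Proof:* By (3.5), $R_l-R_k\ge u_l/2\ge\varepsilon(b+j)^{2^l}$ for $l<k$. Hence

$$\prod_{l\ne k}|R_k-R_l|\ge\varepsilon(b+j)^{(K-k)2^k}\ge s,\qquad|\ell_k'(R_k)|\le K/s .$$

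On the complex disk $|R-1|\le4$ we therefore have $|\ell_k|\le5^K/s$. Since $16K^225^K\le2^{11K}\le1/s$, it follows that

$$|A|\le16K^225^K\gamma/s^3\le s^8 .$$

On $|R-1|\le3$, Cauchy's estimate gives $|A'|\le s^8$. Hence $|W'|\le s^4+s^{11}$ and $|W|\le s^3$ there. The $l$-th derivatives of $A$ and $W$ on $[0,3]$ are thus at most $l!\,s^3$. This proves (a).

The derivatives of order $l$ of (3.7) are at most $C_ls^3\sigma^{-l}$. By (3.3), this is at most $C_ls\le C_l\varepsilon(q+j)$ whenever $l\le2(q+j)$. For each $l$, that condition excludes only finitely many stages. The series $\sum_{q\ge q_0}(2^q+1)\sum_j\varepsilon(q+j)$ converges, and tends to zero as $q_0\to\infty$. Hence $w$ is $C^\infty$ and small.

Completing the square gives

$$yA'+W'=\frac{(A'+\gamma+2\gamma y)^2}{4\gamma}+\gamma(\Pi^2-y-y^2).$$

This is nonnegative for $-1\le y\le0$. For $1\le R\le R_K$ we have $|\Pi|\ge\prod_{k<K}(u_k/2)\ge s$, so it is also nonnegative at $y=D_j=s^{32}$. This proves (b). Part (c) follows from the interpolation conditions, since $\delta_k<\sigma/2$. ¤

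By Proposition 4(b) and (3.6), the Newton iterates from $x_0$ are $x_1,\dots,x_K$. By Propositions 4(a) and 5(b), all later steps are radial, so $r(\infty,x_0)=\hat z_j$.

Given $N$ and $q$, take $M=0$ for cost (A). For cost (B), assume $N\le2^q$ and take $M=N$. Start from $z_0=\hat z_N$. The angles of $\hat z_N,\dots,\hat z_0$ are admissible, and the exact run is

$$z_i^*=\hat z_{N-i}. \tag{3.8}$$

**Lemma 1:** Every run from $\hat z_N$ with $\|z_N-z_N^*\|\le D_0^2$ has $k_{N-j}\ge K_j$ for $0\le j<N$.

*Proof:* We first bound the effect of a restoration on the angle. By Propositions 4(a) and 5(b), a Newton step from a point with $R\ge1$ changes the angle only if $0<y<\sigma$ for some stage. By Propositions 4(c) and 5(a), the change is then at most $2\sqrt{12\tau^3s^3}\le\tau s$. The values of $\tau$ along a restoration sum to at most $2\rho\le1$. We conclude that:

- a restoration that starts in the interval of a stage stays in that interval, and changes the angle by at most the $s$ of that stage;
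- the angle does not change if the restoration starts with $y\le0$ in such an interval, or outside all the intervals.

Together with Proposition 4(d),(e), this shows that every point of the run has $R\ge1$ and an admissible angle.

Let $z_{N-j}$ have angle $\varphi_j+y_j$ and height $U_j$, and let $T(z_{N-j-1})$ have angle $\varphi_j+y_j'$. The intervals are disjoint, so $y_j'\le0$ implies $y_j\le0$. Proposition 4(e) gives

$$y_{j-1}'\le G(\varphi_j+y_j)-G(\varphi_j)-\lambda U_j\sin(\varphi_j+y_j)/6, \tag{3.9}$$

so $y_j\le0$ implies $y'_{j-1}\le0$. If $y_0\le0$, then $\|z_N-z_N^*\|\ge\sin D_0>D_0^2$. Hence all the $y_j$ and $y_j'$ are positive.

Now $y_N=D_N\le2s_N$. If $y_{j+1}\le2s_{j+1}$, then $y_j'\le4s_{j+1}\le s_j$, and so $y_j\le2s_j$. This bound therefore holds for all $j$.

On $I_j$ we have $\lambda\sin\varphi\ge\varepsilon(b+j)\ge s_j^{1/2}$. Since the left side of (3.9) is positive, we obtain

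$$U_j\le24s_j^{1/2}=24\,\varepsilon(b+j+K_j-1) \tag{3.10}$$

for $1\le j<N$. For $j=0$, (3.10) follows from $U_0\le D_0^2$.

On the other hand, the angles of $z_{N-j-1}$ and $T(z_{N-j-1})$ differ by at least

$$\varphi_j-\varphi_{j+1}-2s_{j+1}\ge\tfrac12\lambda\sin\varphi_{j+1}\ge\lambda2^{-M-j-3}.$$

These two points are therefore at least $\lambda2^{-M-j-4}$ apart. By Proposition 4(e) and (3.3), the second has height at least $32\varepsilon(b+j)$. If $k_{N-j}$ is finite, Proposition 4(d) now gives $U_j\ge32\varepsilon(b+j+k_{N-j})$. Comparison with (3.10) yields $k_{N-j}\ge K_j$. ¤

**Lemma 2:** If $\varepsilon(t)\le D_0^2$, the hypothesis of Proposition 3 holds with $m=\sum_{j<N}K_j$.

*Proof:* For each $j<N$ and $k<K_j$, take the set $\{|R-R_k|\le s/2,\ |y|\le\sigma\}$ of stage $j$. By (3.3) and (3.5), these sets are disjoint and miss the unit disk. Replace $w$ by

$$w+2R_k\beta_k(y-\delta_k)\,\chi(2(R-R_k)/s)\,\chi(y/\sigma).$$

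The added term has $C^2$ norm at most $C\gamma/s^2=Cs^{10}$, so the new function is small when $q_0$ is large.

The new exact run agrees with (3.8), inner iterates included, until it reaches $x_k$. There $\alpha$ is unchanged and $\beta$ has the opposite sign. By Proposition 4(b), the step is $-\tau_ke_R-\zeta_ke_\varphi$. The next point has radius $R_{k+1}$ and $y=2\delta_k-\delta_{k+1}\in[-D_j,0]$.

The run never meets the modified set again. All its remaining Newton steps are radial, and each outer step applies $G$ to the angle. Its final angle is at most $\varphi_0$, so it ends at least $\sin D_0>2D_0^2$ from $\hat z_0$. ¤

Since $D_0^2=\varepsilon(q+b+8)$, the two lemmas give the following result.

**Theorem 2:** There is a pair (3.2) of strongly convex $C^\infty$ constraints, defining the unit disk and satisfying Assumption 1 with either cost, that has the following property. Let $N\ge1$ and $q\ge q_0$ be integers, and suppose that either

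(A) $f=x^1-\|x\|^2$ and $t\ge q+c$, or

(B) $f=x^1$, $N\le2^q$ and $t\ge q+\log N+c$.

Then there is a starting point on the unit circle for which, with Newton restoration:

(i) every run with $\|z_N-z_N^*\|\le\varepsilon(t)$ has $k_i\ge2^{N-i}q$ for all $i$;

(ii) every deterministic method that is correct under Assumption 1 makes at least $(2^N-1)q$ evaluations. ¤

Thus, up to a bounded shift of $t$, the rule of Theorem 1(iii) is optimal at every outer iteration separately.

Case (B) is a convex program, on which a gradient step followed by exact projection [9] is nonexpansive. Taking $q$ near $\log N$, we see that $O(N^2)$ correct bits can require $2^{N-1}$ Newton steps in the first restoration. If the redundant constraint $h_2$ is deleted, the runs become those for the equation $H=0$. Theorem 1(i) then shows that $O(\log N)$ steps per restoration suffice.

## 4. Equality Constraints and Regularized Restoration

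We now show that the other two rules of Theorem 1 are optimal to leading order. Both examples use the equality constraint $g=H$, with $(R,\varphi)$ the polar coordinates of $(x^1,x^2)$. The coordinate $x^3$ will carry a hidden perturbation. Let $\kappa\in(0,\lambda/40]$ be a sufficiently small constant.

Suppose that at a point of $P$ the function $g$ has value $H>0$ and gradient $Re_R-\eta e_3$, where $0\le\eta\le1/4$. The restoration step for this constraint alone is

$$v=-\mu(Re_R-\eta e_3),\qquad\mu=\frac{H}{R^2+\eta^2+\nu H}\ge\frac u2, \tag{4.1}$$

with $\nu=0$ for (2.4) and $\nu=1$ for (2.5). It preserves $\varphi$, and the new height lies in $[u^2/4,u/3]$. Inequalities that hold at the point, and whose linearizations hold at $v$, do not alter this step.

**Proposition 6:** Let $x_0\in P$ have height $u_0>0$ and third coordinate zero, and let $x_k$ be its restoration iterates for $g=H$. Let $0<\xi<1/2$. For at least

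$$\log\log(1/\xi)-\log\log(4/(\kappa u_0))-1$$

indices $k$, there is a change of $g$ in the ball $\|x-x_k\|\le u_k/4$, of $C^2$ norm at most $C\kappa$, that adds exactly $\xi e_3$ to $r(\infty,x_0)$. These balls are disjoint.

*Proof:* Subtract $\eta x^3\chi(4\|x-x_k\|/u_k)$ from $g$, where $0\le\eta\le\kappa u_k$. By (4.1), the step from $x_k$ raises $x^3$ by $\mu\eta$. The later steps lie outside the ball and are radial. By continuity, $\mu\eta$ takes every value from $0$ to $\kappa u_k^2/2$. This last quantity is at least $(\kappa u_0/4)^{2^{k+1}}$, which gives the count. Disjointness follows from $u_{k+1}\le u_k/3$. ¤

In both examples below, a restoration that follows a tangential step of length $l\le\lambda$ has $u_0\le l^2/2$. The neighboring restorations take place on rays at angular distance at least $l/4$. Hence the balls belonging to different outer iterations are also disjoint.

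**Lemma 3:** For equality constraints, step (2.4) and $t\ge t_0$, the hypothesis of Proposition 3 holds with $m\ge N[\log(2^t+N)-\log\log2N-c]$.

*Proof:* In $\mathbb R^3$ take $g=H$, $f=x^1/N+\cos x^3$ and $z_0=(0,1,0)$. This problem and its modifications satisfy Assumption 1. The angle stays in $[\pi/2,\pi/2+\lambda]$, so each restoration has $u_0\ge\lambda^2/(12N^2)$.

An outer step replaces $x^3$ by $x^3+\lambda\sin x^3$, and the planar motion does not depend on $x^3$. In the restoration that produces $z_{N-j}^*$, apply Proposition 6 with $\xi=3\varepsilon(t)(1+\lambda/2)^{-j}$. The final value of $x^3$ changes from $0$ to at least $3\varepsilon(t)$.

Since $\log(1/\xi)\ge\lambda(2^t+j)/2$, this restoration supplies at least $\log(2^t+j)-\log\log2N-c$ balls. Finally, $2^t+j\ge(2^t+N)(j+1)/(N+1)$, so $\sum_{j<N}\log(2^t+j)\ge N\log(2^t+N)-2N$. ¤

With the regularized step, the restoration is Lipschitz. The amplification in the next example comes from the direction map instead.

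**Lemma 4:** For step (2.5) and $t\ge t_0$, the hypothesis of Proposition 3 holds with $m\ge N(N-1)/2+N(t-\log N-c)$.

*Proof:* In this proof put

$$\varphi_j=G^{-j}(\pi/2),\quad\sigma_j=\lambda2^{-j-4},\quad\gamma_j=\kappa^{j+1},\quad\beta_j=\kappa^{2j+4}\varepsilon(t-2+j).$$

Then $\sin\varphi_j\ge2^{-j}$, $\varphi_j-\varphi_{j+1}\ge4\sigma_j$ and $\beta_{j+1}=\kappa^{-2j-2}\beta_j^2\le\kappa^2\beta_j$. The terms of

$$B(\varphi)=\sum_{j=0}^N\chi\big((\varphi-\varphi_j)/\sigma_j\big)\big(\gamma_j(\varphi-\varphi_j)-\beta_j\big)$$

have disjoint supports, and $B$ has $C^2$ norm at most $C\kappa$. In $\mathbb R^4$ take

$$f=x^1-x^4,\qquad g=H,\qquad h_1=x^4,\qquad h_2=x^4+\psi(R)\chi(x^3)\,x^3B(\varphi).$$

Assumption 1 holds with room to spare when $B=0$. It therefore holds for this problem and its modifications when $\kappa$ is small.

From $z_0=(\cos\varphi_N,\sin\varphi_N,0,0)$, the exact run has $x^3=x^4=0$, and $z^*_{N-j}$ has angle $\varphi_j$. In the restoration that produces $z^*_{N-j}$, apply Proposition 6 with $\xi=\beta_{j+1}$. The inequalities do not interfere, because $B(\varphi_j)<0$ and $x^3$ only increases. The modified iterate satisfies

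$$R=1,\quad|\varphi-\varphi_j|\le\beta_{j+1},\quad\lambda\beta_{j+1}/4\le x^3\le\beta_{j+1},\quad-\beta_{j+1}\le x^4\le0 . \tag{4.2}$$

We claim that if an iterate satisfies (4.2) with $j\ge1$, then the next one satisfies it with $j-1$. Write $\xi=x^3$, $\gamma=\gamma_j$, $S=\sin\varphi\ge2^{-j-1}$ and $\beta=-B(\varphi)\in[\beta_j/2,2\beta_j]$. Since $\beta\le\gamma S/2$ and $\kappa\le\lambda/40$,

$$\xi(\gamma S-\beta)\ge\lambda\kappa^{-j-1}2^{-j-4}\beta_j^2\ge\tfrac52\beta_j^2\ge\tfrac12(\beta^2+\xi^2\gamma^2). \tag{4.3}$$

Put $\omega=x^4+d_4$, and let $\mu_1,\mu_2\ge0$ be the multipliers of the two inequalities in (2.3). The Kuhn–Tucker conditions give

$$d_R=0,\qquad d_\varphi=S-\mu_2\xi\gamma,\qquad d_3=\mu_2\beta,\qquad\omega=1+x^4-\mu_1-\mu_2 ,$$

and the two inequalities become

$$\omega\le0,\qquad\omega+\xi(\gamma S-\beta)\le\mu_2(\beta^2+\xi^2\gamma^2).$$

If $\omega=0$, then $\mu_2\ge1/2$ by (4.3). If $\omega<0$, then $\mu_1=0$, and again $\mu_2\ge1/2$. The second inequality is therefore active, which gives $\omega\ge-\xi$ and $\mu_2\le2$.

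After the outer step, the third coordinate is $\xi+\lambda\mu_2\beta\in[\lambda\beta_j/4,\beta_j]$. The fourth is $(1-\lambda)x^4+\lambda\omega\in[-\beta_j,0]$. The angle is within $3\beta_{j+1}\le\beta_j$ of $\varphi_{j-1}$. At this angle $B<0$, so both inequalities hold, and their gradients have no radial component. The restoration is thus radial, and the claim follows.

The modified run never returns to the ball, and it ends with $x^3\ge\lambda\kappa^6\varepsilon(t-1)/4>2\varepsilon(t)$. In applying Proposition 6 we had $\log\log(1/\beta_{j+1})\ge t+j-1$ and $u_0\ge\lambda^24^{-j-1}/3$. That restoration therefore supplies at least $t+j-\log N-c$ balls. Summing over $j<N$ completes the proof. ¤

A run uses at most $\sum_i(k_i+1)$ evaluations. Combining Theorem 1, Proposition 3, Theorem 2(A), and Lemmas 3 and 4, we obtain our main result.

**Theorem 3:** Let $L\ge5$ and $0<\lambda\le1/(4L^3)$, and let $N\ge1$ and $t\ge t_0$ be integers. Let $E$ be the least worst-case number of evaluations of a correct deterministic method, over problems of arbitrary dimension satisfying Assumption 1.

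(i) With equality constraints only and Newton restoration,

$$N[\log(2^t+N)-\log\log2N-c]\le E\le N[\log(2^t+N)+c].$$

(ii) With equalities, inequalities and regularized restoration,

$$\tfrac12N(N-1)+N(t-\log N-c)\le E\le\tfrac12N(N-1)+N(t+2).$$

(iii) With equalities, inequalities and Newton restoration,

$$(2^N-1)(t-c)\le E\le(2^N-1)(t+3).$$

The lower bounds hold for $C^\infty$ problems in dimensions 3, 4 and 2, respectively. Divided by 3, they also bound the expected number of evaluations of any randomized method with success probability at least $2/3$. ¤

These are worst-case bounds on following the conceptual iterates from specially chosen starting points. They do not bound the cost of finding some Kuhn–Tucker point. They show that the guarantee of [14] can be strengthened to closeness of the iterates only at exponential cost, and that regularizing the restoration gives a conceptual algorithm that can be followed at quadratic cost.

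## Appendix

**Proof of Proposition 1**

We omit the argument $x$. If (2.4) were infeasible, Farkas' lemma would give $\mu\in Q^\circ$ with $J^T\mu=0$ and $\langle\mu,F\rangle>0$. Then $|\langle\mu,F^-\rangle|<p\|\mu\|$, contrary to (2.2). Problem (2.5) is unconstrained and strongly convex. Hence both steps exist.

With $\nu=0$ for (2.4) and $\nu=1$ for (2.5), the optimality conditions are

$$v=-J^T\mu,\qquad\mu\in Q^\circ,\qquad y:=F+Jv-\nu p\mu\in Q,\qquad\langle\mu,y\rangle=0, \tag{A1}$$

where we take $\mu=0$ if $p=0$. They imply $\|v\|^2+|\langle\mu,F^-\rangle|\le p\|\mu\|$. By (2.2), $\|\mu\|\le L(\sqrt{p\|\mu\|}+p\|\mu\|)$. Since $Lp\le1/2$,

$$\|\mu\|\le4L^2p,\qquad\|v\|\le2Lp . \tag{A2}$$

As $p$ is the distance from $F$ to $Q$,

$$p(a(x))\le\nu p\|\mu\|+L\|v\|^2/2\le6L^3p^2=p^2/(2\rho).$$

Thus $p(r(k,x))\le2\rho\,\varepsilon(k)$, and the steps from $r(k,x)$ onward have total length at most $8L\rho\,\varepsilon(k)\le\varepsilon(k)$.

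Zero is feasible in (2.3), so $\|d\|\le\|\nabla f\|\le L$. By convexity, $F^-+\lambda Jd\in Q$. Hence $p(T(x))\le p+L\lambda^2\|d\|^2/2\le p+\rho/2$. ¤

**Proof of Proposition 2**

We may assume that $\delta=\|x-x'\|<1$ and $p\ge p'$, where primes denote quantities at $x'$. Put $e=a(x)-a(x')$ and $m=\|\mu-\mu'\|$. By (A2), $m\le8L^2p$. From (A1),

$$e=(x-x')-J'^T(\mu-\mu')-(J-J')^T\mu,$$

$$J'e=(y-y')+\nu(p\mu-p'\mu')-\Delta,$$

where $\Delta=F-F'-J'(x-x')+(J-J')v$. We have $\|\Delta\|\le L\delta^2/2+2L^2p\delta$ and $|p-p'|\le2L\delta$. Complementarity gives $\langle\mu-\mu',y-y'\rangle\ge0$.

Take the inner product of the first identity with $e$, substitute the second, and write $p\mu-p'\mu'=p(\mu-\mu')+(p-p')\mu'$. This yields

$$\|e\|^2\le(1+Cp)\delta\|e\|+Cp\delta^2+Cp\delta m-\nu pm^2 . \tag{A3}$$

Since $m\le C$, we get $\|e\|\le C\sqrt\delta$.

If $\nu=1$, the last two terms of (A3) together are at most $Cp\delta^2$. If there are no inequalities, (2.2) applies to $\mu-\mu'$, and the first identity gives $m\le C(\delta+\|e\|)$. In either case $\|e\|^2\le(1+Cp)\delta\|e\|+Cp\delta^2$, which implies (b).

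For the direction, the optimality conditions are $d=-\nabla f-J^T\mu$, $\mu\in Q^\circ$, $y:=F^-+Jd\in Q$ and $\langle\mu,y\rangle=0$. Since zero is feasible, $\|J^T\mu\|\le L$. Hence $|\langle\mu,F^-\rangle|=|\langle J^T\mu,d\rangle|\le L^2$, and (2.2) gives $\|\mu\|\le2L^3$. Now put $e=d-d'$ and $m=\|\mu-\mu'\|$. Then

$$e=-J'^T(\mu-\mu')+O(\delta),\qquad J'e=y-y'+O(\delta).$$

As before, $\|e\|^2\le C\delta(\|e\|+m)$. The bound $m\le4L^3$ completes the proof of (a). If there are no inequalities, then $m\le C(\delta+\|e\|)$, and (c) follows. ¤
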